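# Critical Paths versus Implicit Abstractions: No Small Cost-Oblivious Linear or Semidefinite Program Matches $h_{\max}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit abstraction heuristics estimate goal distances by solving instances of tractable fragments of optimal planning, and linear programming combines these estimates optimally. We ask whether such constructions can subsume the critical-path heuristics when they are *cost-oblivious*, that is, drawn from a pool that is fixed before the action costs are known. We give a family of delete-free tasks with $n+1$ binary variables on which the weakest critical-path heuristic, $h_{\max}$, is perfect, and we prove three lower bounds for it. First, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, cost-oblivious polynomial-size abstractions into any tractable fragment sometimes estimate a positive cost as zero, provided that they simulate each action in a bounded number of steps and partition costs nonnegatively. Second, and unconditionally, there is a constant $\delta>0$ such that every admissible cost-oblivious linear program of size at most $2^{n^\delta}$ underestimates by a factor of at least $2^{n^\delta}$ on some cost function. Third, also unconditionally, no admissible cost-oblivious semidefinite program of polynomial size always attains a constant fraction of $h_{\max}$. The second result covers optimal cost partitioning over explicit and fork-decomposition abstractions, operator counting with cost-independent constraints, and all compact cost-independent linear relaxations of optimal delete-free planning.

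## 1. Introduction

Most admissible heuristics for classical planning come from four ideas: delete relaxation, critical paths, landmarks, and abstraction. Abstraction is the most open-ended of them. Katz and Domshlak (2010a) showed that an abstract space need not be small, as long as the abstract task belongs to a tractable fragment of optimal planning. Each new fragment therefore yields new *implicit abstraction* heuristics, and several fragments have been found since (Katz & Keyder, 2012; Domshlak & Nazarenko, 2013; Aghighi, Jonsson, & Ståhlberg, 2015; Bäckström, Jonsson, & Ordyniak, 2018).

Abstractions also combine well. One linear program can partition the action costs optimally among explicit and fork-decomposition abstractions (Katz & Domshlak, 2010b). Linear programs now underlie many other heuristics too (Pommerening, Röger, Helmert, & Bonet, 2014; Imai & Fukunaga, 2015; Pommerening, Helmert, & Bonet, 2017).

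It is natural to ask how far this approach can go. Katz and Domshlak (2010a) pointed out that the critical-path heuristics $h^m$ do not appear to fit into it, and they recorded the relation between the two families as an open question. One direction is known: abstractions can be much more accurate than $h^m$ for every fixed $m$ (Helmert & Mattmüller, 2008).

The other direction depends on what the designer of the abstraction may know. With no restriction, any consistent heuristic is an abstraction that maps each state to its heuristic value. Less trivially, Helmert and Domshlak (2009) compile $h_{\max}=h^1$ into additive merge-and-shrink abstractions for a given state and cost function. Both constructions start by computing the heuristic that is to be matched. Decompositions along the causal graph, and most linear programs used in planning, work differently. Their structure is determined by the variables and actions, and the costs are supplied afterwards. We call such heuristics *cost-oblivious*.

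A tractable cost-oblivious abstraction that dominates $h_{\max}$ would be very valuable. Optimal plan cost is superadditive in the cost function. Such an abstraction would therefore dominate every additive ensemble of $h_{\max}$ heuristics at once, and with them every cost partition over delete-relaxation landmarks, including LM-cut under any tie-breaking. We show that the available techniques cannot produce one. All our results concern a single family of tasks $\Pi_n$, with 0/1 cost functions under which $h_{\max}(I)=h^*(I)=1$.

1. We first allow *any* tractable fragment, known or not. Consider a pool of up to $2^{n/20}$ polynomial-size abstractions into that fragment, each simulating an action in a bounded number of steps. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, for infinitely many $n$ the whole pool returns zero on one of our cost functions (Theorem 1).

2. We then drop both the restriction on the simulation and the complexity assumption, and allow *any* cost-oblivious linear program. With $\delta=1/55$ and $n$ large, every admissible program of size at most $2^{n^\delta}$ returns at most $2^{-n^\delta}$ on one of our cost functions (Theorem 2). With positive integer costs, $A^*$ guided by such programs can be forced to expand $2^{n^\delta}$ states where $h_{\max}$ needs one expansion (Corollary 2).

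3. Finally, we show that admissible cost-oblivious semidefinite programs of polynomial size cannot guarantee any constant fraction of $h_{\max}$ (Theorem 3).

The last two results are lower bounds on extended formulations in the sense of Yannakakis (1991). They concern the matrix with entries $|\pi\cap L|-\varepsilon$, where $\pi$ is a plan and $L$ is a landmark. Hrubeš (2012) observed that matrices of this kind have small nonnegative rank when the underlying Boolean function has a small formula. He later showed that a small circuit suffices if $\varepsilon$ may be tiny (Hrubeš, 2020). Göös, Jain, and Watson (2018) obtained lower bounds from parity constraints. Our function is plain forward chaining, which has small monotone circuits, and we show that $\varepsilon$ must nevertheless be exponentially small. To our knowledge, neither the linear nor the semidefinite bound was known.

The closest earlier results concern particular relaxations. Guruswami and Zhou (2012) gave exponential gaps for the basic linear and semidefinite relaxations of Horn satisfiability. Göös et al. (2022) proved that low-degree Sherali–Adams proofs need exponentially large coefficients to simulate resolution. Our Lemma 3 is an explicit dual version of that phenomenon, and our Lemma 6 borrows their idea of hiding one path among many. We credit the other tools where we use them.

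## 2. Preliminaries

A *planning task* consists of finite-domain variables $V$, actions $A$, an initial state $I$, a goal $G$, and a cost function $c:A\to\mathbb{R}_{\ge0}$. The goal, and the precondition and effect of each action, are partial assignments to $V$. A task without its cost function is a *skeleton*. We write $c(\pi)$ for the cost of an action sequence $\pi$, and $h^*(s;c)$ for the least cost of a plan from $s$.

Our tasks have binary variables, and all their preconditions, effects and goals use only the value *true*. For such tasks, $h_{\max}$ (Bonet & Geffner, 2001) is defined as follows. The variables true in $s$ have estimate zero. Any other variable has as its estimate the minimum, over the actions $a$ that set it, of $c(a)$ plus the largest estimate of a precondition of $a$. The estimates are the greatest solution of these equations, and $h_{\max}(s;c)$ is the largest estimate of a goal variable. The critical-path heuristics (Haslum & Geffner, 2000) satisfy $h_{\max}=h^1\le h^2\le\dots\le h^*$.

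A *tractable fragment* is a class of tasks whose optimal plan cost is computable in polynomial time, and in which membership does not depend on the initial state or on the costs. Forks with a binary root and inverted forks with a bounded sink are examples.

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. Its *psd rank* is the least $r$ such that its entries can be written as $\mathrm{Tr}(X_iY_j)$ with positive semidefinite $r\times r$ matrices $X_i,Y_j$. Both ranks are subadditive under partitioning the columns. We write $[n]=\{1,\dots,n\}$, and $\chi_S(z)=(-1)^{\sum_{u\in S}z_u}$ for a bit vector $z$.

## 3. Cost-Oblivious Heuristics

We use two models. The first describes abstractions and places no restriction on how the abstract task is solved.

**Definition 1** *A **$k$-bounded abstraction** of a skeleton $\Pi$ is a skeleton $\Pi'$ in which each action is a* representative *of one action of $\Pi$, with the following property. For every plan $\pi$ of $\Pi$, there is a plan of $\Pi'$ that uses representatives of each action $a$ at most $k$ times as often as $\pi$ uses $a$. The **value** of $\Pi'$ on $c$ is its optimal plan cost when every representative of $a$ costs $c(a)$.*

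Projections, domain abstractions and merge-and-shrink abstractions are 1-bounded. On tasks with single-effect actions, so are the acyclic causal-graph decompositions of Katz and Domshlak (2010a) and all compositions of these. A nonnegative cost partition gives each representative of $a$ at most $c(a)$. Hence, if all members of an ensemble have value zero, so does every additive heuristic formed from them in this way.

The second model describes how an estimate is computed and places no restriction on where it comes from.

**Definition 2** *Fix a skeleton and a state $s$. A **linear program of size $r\ge1$** is a system of $r$ linear inequalities and any number of linear equations, over variables $c\in\mathbb{R}^A$, $t\in\mathbb{R}$, and auxiliary variables $w$. In a **semidefinite program of size $r$**, the inequalities are replaced by the condition $F(c,t,w)\succeq0$, where $F$ is an affine map into the symmetric $r\times r$ matrices. The **value** of the program on $c$ is*

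$$h(c)=\sup\{t\mid (c,t,w)\text{ is feasible for some }w\}.$$

*The program is **admissible** if $h(c)\le h^*(s;c)$ for all $c\ge0$. A **pool** is a finite set of admissible programs. Its size is the sum of their sizes, and its value is the maximum of their values.*

The coefficients are arbitrary reals, and constructing a program may take unlimited time. The only requirement is that the pool does not depend on $c$.

Optimal cost partitioning over explicit abstractions, forks and inverted forks has this form (Katz & Domshlak, 2010b), and so do potential heuristics of dimension one and two (Pommerening et al., 2017). An operator-counting program $\min\{c\cdot x\mid x\in P\}$ takes this form by duality whenever the polyhedron $P$ is independent of the costs. This includes linear relaxations of integer programs for $h^+$ and their lift-and-project strengthenings. Pools allow the costs to guide a selection among many candidates, such as all patterns of logarithmic size. Our bounds also apply to any heuristic that a small pool dominates.

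We now define the tasks.

**Definition 3** *The skeleton $\Pi_n$ has binary variables $v_1,\dots,v_n,g$. All are initially false, and the goal is to make $g$ true. For every set $P$ of at most two of $v_1,\dots,v_n$ and every variable $v\notin P$, there is an action $P\to v$ that requires the variables in $P$ to be true and makes $v$ true.*

*Given $y\in\{0,1\}^n$, call $g$ and the variables $v_i$ with $y_i=1$ **marked**. The cost function $c_y$ assigns 1 to the actions that have a marked effect and no marked precondition, and 0 to all others.*

The skeleton has $O(n^3)$ actions. The actions of cost 1 form a landmark, since some marked variable must be the first to become true.

**Proposition 1** *For all $\beta\ge0$ and $K>0$, under the costs $\beta+Kc_y$ the heuristic $h_{\max}$ equals $h^*$ on every state of $\Pi_n$. In the initial state both equal $\beta+K$.*

**Proof:** Suppose that no marked variable is true. Each action with a marked effect either costs $\beta+K$ or has a marked precondition. Hence every marked variable has an estimate of at least $\beta+K$, and the action $\emptyset\to g$ is a plan of this cost. If $g$ is false and a marked $v_i$ is true, then $\{v_i\}\to g$ is a plan of cost $\beta$, and no action is cheaper. In goal states both functions are zero. □

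The tasks are thus easy, and all critical-path heuristics are perfect on them. The difficulty for a cost-oblivious heuristic is that it must be ready for every $y$ while remaining admissible for all other cost functions.

## 4. Abstractions into Arbitrary Tractable Fragments

An abstraction that notices many of the landmarks of $\Pi_n$ must retain a large part of the task. We show that this part is large enough to be intractable.

**Theorem 1 (Tractable Fragments)** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Fix a tractable fragment and a constant $k$. For each $n$, let $\mathcal{A}_n$ be a set of at most $2^{n/20}$ $k$-bounded abstractions of $\Pi_n$, all in the fragment and all of size bounded by a fixed polynomial in $n$. Then, for infinitely many $n$, there is a $y$ such that every member of $\mathcal{A}_n$ has value zero on $c_y$.*

**Proof:** Suppose otherwise. Then for every large $n$, some $\Pi'\in\mathcal{A}_n$ has positive value on $c_y$ for all $y$ in a set $\mathcal{Y}$ of size at least $2^{0.95n}$. This exceeds $\sum_{i<n/3}\binom ni\le 2^{0.92n}$. By the Sauer–Shelah lemma (Sauer, 1972), there is a set $Z\subseteq\{v_1,\dots,v_n\}$ with $|Z|\ge n/3$ such that every marking of $Z$ extends to a member of $\mathcal{Y}$. We use $\Pi'$ and $Z$ as advice for approximating Set Cover.

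Take an instance with elements $[e]$, sets $S_1,\dots,S_f$ and optimum $\mathrm{OPT}$, where $e+f\le n/3$. Choose distinct variables $t_1,\dots,t_f,d_1,\dots,d_e$ in $Z$. Call the following actions *relevant*:

- $\emptyset\to t_j$ for each $j$, at cost 1;
- $\{t_j\}\to d_1$ if $1\in S_j$, and $\{d_{i-1},t_j\}\to d_i$ if $i>1$ and $i\in S_j$, at cost 0;
- $\{d_e\}\to g$, at cost 0.

Give all other actions cost $kf+1$. The cheapest plan made of relevant actions costs $\mathrm{OPT}$, so the value of $\Pi'$ is at most $k\cdot\mathrm{OPT}\le kf$. An optimal abstract plan therefore uses only representatives of relevant actions. Let $B$ be the set of actions that it represents.

We claim that $g$ is reachable in $\Pi_n$ using only $B$. If not, choose $y\in\mathcal{Y}$ that marks, within $Z$, exactly the variables unreachable with $B$. If an action of $B$ has no marked precondition, then its preconditions are reachable, so its effect is reachable and unmarked. Thus $c_y$ vanishes on $B$, and $\Pi'$ has value zero on $c_y$. This contradicts $y\in\mathcal{Y}$.

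It follows that the value of $\Pi'$ lies between $\mathrm{OPT}$ and $k\cdot\mathrm{OPT}$. This value is computable in polynomial time from the advice. Approximating Set Cover within any constant factor is NP-hard (Bellare, Goldwasser, Lund, & Russell, 1993), so $\mathrm{NP}\subseteq\mathrm{P/poly}$. □

The argument also applies with unit costs, when the abstractions are built before search and must serve many states. Let $\Pi_n^+$ be $\Pi_n$ with unit costs and a binary *switch* variable for each action. An action additionally requires its switch to be true, and no action changes a switch. The variables are binary and the actions have single effects. Hence projections, domain abstractions and acyclic causal-graph decompositions of $\Pi_n^+$ all amount to deleting variables and preconditions.

**Corollary 1** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For each $n$, take at most $2^{n/20}$ tasks in a fixed tractable fragment, each obtained from $\Pi_n^+$ by deleting variables and preconditions. Then, for infinitely many $n$, some state with $h_{\max}=\infty$ has finite goal distance in all of them.*

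**Proof:** Let $s_y$ be the state in which exactly the switches of the actions with $c_y(a)=0$ are true. Then $h_{\max}(s_y)=\infty$. If the claim fails, then for every large $n$ one abstract task is unsolvable from $s_y$ for at least $2^{0.95n}$ markings $y$. Define $\mathcal{Y}$, $Z$ and the relevant actions as above.

Consider the state in which exactly the switches of the relevant actions are true. Its goal distance is $\mathrm{OPT}+e+1$. Take an optimal abstract plan from this state, and let $B$ be the set of relevant actions in it. Every other action in the plan has lost its switch precondition. If $g$ were unreachable with $B$, then $c_y$ would vanish on $B$ for some $y\in\mathcal{Y}$, and the abstract plan would also work from $s_y$. This is impossible. So $B$ contains a plan, and the abstract distance is exactly $\mathrm{OPT}+e+1$. This again gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. □

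## 5. From Programs to Token Placements

Theorem 1 relies on abstract plans being made of essentially whole actions. A linear program can use arbitrarily small fractions of actions, and so it needs a different argument. The first step is the standard passage from programs to factorizations (Yannakakis, 1991; Gouveia, Parrilo, & Thomas, 2013).

**Lemma 1 (Factorization)** *Suppose that a pool of linear programs of size $r$ has value greater than $\theta$ on each of the cost functions $c_1,\dots,c_J$. Then, for any finite list of plans $\pi_i$, the matrix $[c_j(\pi_i)-\theta]_{i,j}$ has nonnegative rank at most $(|A|+3)r$. For a pool of semidefinite programs, the same bound holds for the psd rank.*

**Proof:** Group the columns by a program whose value exceeds $\theta$. It suffices to bound the rank by $r'+|A|+2$ for a single program of size $r'$.

Add the constraints $c\ge0$, and let $Q$ be the feasible set. By admissibility, the affine function $c(\pi_i)-t$ is nonnegative on $Q$. By linear programming duality, it equals on $Q$ a nonnegative constant plus a nonnegative combination of the $r'+|A|$ slacks. The coefficients depend only on $i$. For column $j$, choose a feasible point $(c_j,t_j,w_j)$ with $t_j>\theta$. Then

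$$c_j(\pi_i)-\theta=(c_j(\pi_i)-t_j)+(t_j-\theta)$$

gives the factorization.

In the semidefinite case, append $c\ge0$ to $F$ as diagonal entries, and take $u_0$ in the relative interior of $Q$. For every $u\in Q$, and hence for every $u$ in the affine hull of $Q$, the kernel of $F(u)$ contains that of $F(u_0)$. Restricting to this affine hull and to the range of $F(u_0)$ makes the program strictly feasible. Semidefinite duality then writes $c(\pi_i)-t$ on $Q$ as a nonnegative constant plus $\mathrm{Tr}(X_iF)$ with $X_i\succeq0$. We conclude as before. □

We next choose the plans, following the pattern of the generation problem of Raz and McKenzie (1999). Let $H$ be an acyclic digraph in which each vertex has at most two children. It has a root, which has no parent, and $\nu$ other vertices.

A *placement* $z\in\{0,1\}^\nu$ specifies which non-root vertices carry a *token*. The root always carries one. An *end* is a vertex that carries a token while none of its children does. Let $e_H(z)$ be the number of ends. This is a polynomial of degree at most three, and following tokens from the root shows that $e_H\ge1$.

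Let $x$ map the non-root vertices injectively to $v_1,\dots,v_n$, and the root to $g$. For each vertex, take the action whose effect is its image and whose preconditions are the images of its children. Ordered with children first, these $\nu+1$ actions form a plan $\pi_x$. Let $y_x$ be the placement with tokens on the vertices whose images are marked. Then

$$c_y(\pi_x)=e_H(y_x).\tag{1}$$

Informally, a program that matches $h_{\max}$ must certify that every placement has an end. If $H$ is a path this is easy, because $e_H-1$ counts the tokens whose parent has no token. The difficulty arises when trails of tokens can merge.

**Definition 4** *The graph $H(M,T)$ has a root and **main vertices** $(l,i)$, for layers $l\in[T]$ and $i\in[M]$. The root is regarded as layer 0. Each $u$ that is the root or a main vertex in a layer $l<T$ is the start of a private path $u=u^1\to u^2\to\dots\to u^M$, called its **selector**. In addition, $u^i$ has the child $(l+1,i)$.*

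This graph has $\nu=(T-1)M^2+2M-1$. We describe placements by *pointers*. A vertex $u$ with a selector is either *empty*, in which case its selector has no tokens, or it *points to* some $a\in[M]$, in which case exactly $u^1,\dots,u^a$ have tokens. A vertex of the last layer is either empty or has a token.

Such a placement is *valid* if, whenever a vertex of layer $l$ points to $a$, the vertex $(l+1,a)$ has a token. In a valid placement, $e_H$ is the number of tokens in the last layer.

## 6. Linear Programs

A *pseudo-expectation of degree $D$* is a linear functional $\tilde{\mathbb{E}}$ on the real functions on $\{0,1\}^\nu$ such that $\tilde{\mathbb{E}}[1]=1$, and $\tilde{\mathbb{E}}[f]\ge0$ for every nonnegative $f$ that depends on at most $D$ coordinates. We construct one under which the tokens die out, and then turn it into a rank bound.

### 6.1 Making the Tokens Vanish

**Lemma 3** *Let $D\ge4$ and $H=H(4D^2+1,\,6D^2+1)$. There is a pseudo-expectation of degree $D$ with $\tilde{\mathbb{E}}[e_H]\le2^{-D-1}$.*

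Write $M=4D^2+1$, $T=6D^2+1$ and $p=1/(4D)$. An *anchored set* is a pair $(a,U)$ with $a\in U\subseteq[M]$. A sequence $(a_l,U_l)_{l\in[T]}$ of anchored sets defines a valid placement. The main vertices with tokens in layer $l$ are those in $U_l$, they all point to $a_{l+1}$ if $l<T$, and the root points to $a_1$.

We use two measures of total mass one on anchored sets. In both, the anchor $a$ is uniform. Under the probability measure $\mu^+$, each other element belongs to $U$ independently with probability $p$. The *signed* measure $\mu^0$ is determined, by inclusion–exclusion, from

$$\mu^0(S\subseteq U\mid a)=(-1)^{|S|}\Big/\binom{M-1}{|S|}\qquad\text{for } S\subseteq[M]\setminus\{a\}.$$

A *test* is an event that requires $S\subseteq U$ and $E\cap U=\emptyset$, for disjoint $S,E$ with $|S|+|E|\le D$. It may also specify an anchor $a\notin E$. The following auxiliary lemma says that $U$ looks empty under $\mu^0$ unless the anchor is specified.

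**Lemma 2** *If a test does not specify the anchor, its $\mu^0$-measure is 1 when $S=\emptyset$ and 0 otherwise. Every test satisfies $|\mu^0|\le(1-p)^{-2|E|}\mu^+$.*

**Proof:** For $1\le r=|S|\le M-1$,

$$\mu^0(S\subseteq U)=\frac rM\cdot\frac{(-1)^{r-1}}{\binom{M-1}{r-1}}+\frac{M-r}M\cdot\frac{(-1)^r}{\binom{M-1}r}=0.$$

Inclusion–exclusion over $E$ gives the first claim. For a test with no anchor and $S=\emptyset$, we have $\mu^+=(1-|E|/M)(1-p)^{|E|}\ge(1-p)^{2|E|}$.

Now let the test specify the anchor $a$, and put $s=|S\setminus\{a\}|$. Then $\mu^+=M^{-1}p^s(1-p)^{|E|}$. For $r\le D$ we have $\binom{M-1}r\ge p^{-r}$, so inclusion–exclusion gives $|\mu^0|\le M^{-1}p^s(1+p)^{|E|}$. Finally, $1+p\le(1-p)^{-1}$. □

**Proof of Lemma 3:** Let $\varphi_j$ be the product measure that uses $\mu^+$ in layers $1,\dots,j$ and $\mu^0$ in the later layers. Put $\gamma=1-1/(3D)$. Let $\tilde{\mathbb{E}}$ be integration against

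$$\sum_{j<T}(\gamma^{j-1}-\gamma^j)\,\varphi_j+\gamma^{T-1}\varphi_T .$$

The coefficients with $j\ge l$ sum to $\gamma^{l-1}$, so in particular $\tilde{\mathbb{E}}[1]=1$. The mean of $|U|$ is $0$ under $\mu^0$ and $D+1$ under $\mu^+$. Hence

$$\tilde{\mathbb{E}}[e_H]=(D+1)\gamma^{T-1}\le(D+1)e^{-2D}\le2^{-D-1}.$$

It remains to check nonnegativity. Each coordinate of a placement is determined by the pointer or token of the root or of one main vertex. It therefore suffices to consider an event $C$ that fixes this information at no more than $D$ such vertices. Either $C$ is impossible, or it is a product of tests $(S_l,E_l)$, one for each layer, with $\sum_l(|S_l|+|E_l|)\le D$. At most $D$ anchors are specified. If the anchor of a layer $l\ge2$ is specified, then $S_{l-1}\ne\emptyset$.

Put $\Phi=\varphi_T(C)\ge0$. By Lemma 2, for every $j$,

$$|\varphi_j(C)|\le(1-p)^{-2D}\Phi\le2\Phi.$$

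Let $l^*$ be the last layer that has a specified anchor or a nonempty $S_l$, with $l^*=1$ if there is none. Every later test has $\mu^0$-measure 1. Hence $\varphi_j(C)\ge\Phi$ for $j\ge l^*$.

Now suppose that $j<l^*$ and $\varphi_j(C)\ne0$. By Lemma 2, each layer after $j$ with nonempty $S_l$ has a specified anchor. Working backwards from $l^*$, all of the layers $j+1,\dots,l^*$ have specified anchors, and so $j\ge l^*-D$. The coefficients of these $j$ sum to at most $\gamma^{l^*-1}(\gamma^{-D}-1)\le\gamma^{l^*-1}/2$. Therefore

$$\tilde{\mathbb{E}}[1_C]\ge\gamma^{l^*-1}\Phi-\tfrac12\gamma^{l^*-1}\cdot2\Phi=0.\qquad\square$$

### 6.2 From Local Tests to All Linear Programs

The next lemma follows the lifting method of Göös, Lovett, Meka, Watson, and Zuckerman (2016) and of Kothari, Meka, and Raghavendra (2017). It uses the density-restoring partition of Göös, Pitassi, and Watson (2017). We need an exponentially small additive error, so we give a full proof.

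Give each non-root vertex its own block of $b$ variables. Then $x\in[b]^\nu$ selects one variable from each block, $y\in\{0,1\}^{\nu b}$ is a marking, and $(y_x)_u=y_{u,x_u}$.

**Lemma 4 (Lifting)** *Let $D$ be even, with $4\le D\le\nu$ and $\nu\ge6$, and let $b=(32\nu^2)^4$. If some pseudo-expectation of degree $D$ has $\tilde{\mathbb{E}}[e_H]\le2^{-D-1}$, then the matrix $W(x,y)=e_H(y_x)-2^{-D}$ has nonnegative rank at least $2^D/(6(\nu+1))$.*

**Proof:** Redefine $\tilde{\mathbb{E}}[\chi_S]=0$ for $|S|>D$. This preserves the hypotheses, and now $|\tilde{\mathbb{E}}[\chi_S]|\le1$ for all $S$. For a matrix $N$, put

$$\Lambda(N)=\sum_S\tilde{\mathbb{E}}[\chi_S]\cdot\mathbb{E}\big[N(x,y)\chi_S(y_x)\big],$$

where $x$ and $y$ are uniform and independent. Since $y_x$ is uniform,

$$\Lambda(W)=\tilde{\mathbb{E}}[e_H]-2^{-D}\le-2^{-D-1}.$$

Moreover, every $N$ satisfies

$$|\Lambda(N)|\le(\nu+1)^D\,\mathbb{E}|N|.\tag{2}$$

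We claim that $\Lambda(1_{X\times Y})\ge-3\cdot4^{-D}$ for all sets $X$ and $Y$. This implies the lemma. Each term of a nonnegative factorization of $W$ has entries at most $\nu+1$. By thresholding its two factors, it is an average of indicators of rectangles, multiplied by a number in $[0,\nu+1]$. A factorization with $r$ terms thus gives $3r(\nu+1)4^{-D}\ge2^{-D-1}$.

*Partitioning $X$.* While the remaining set $X'$ has density at least $b^{-D/4}$ in $[b]^\nu$, choose a largest set $J$ of coordinates for which some $\alpha$ satisfies $\Pr_{x\in X'}[x_J=\alpha]\ge b^{-|J|/2}$. The empty set qualifies. Remove the piece $X''=\{x\in X'\mid x_J=\alpha\}$.

The density of $X''$ is at most $b^{-|J|}$ and at least $b^{-|J|/2-D/4}$, so $|J|\le D/2$. By the maximality of $J$,

$$\Pr_{x\in X''}[x_S=\beta]\le b^{-|S|/2}\quad\text{for all $S$ disjoint from $J$ and all $\beta$}.\tag{3}$$

By Eq. 2, the part of $X$ left at the end contributes at least $-(\nu+1)^Db^{-D/4}\ge-4^{-D}$.

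*Partitioning $Y$.* For each piece $X''$, split $Y$ into sets $Y_w$ according to the values $w\in\{0,1\}^J$ of the bits selected by $\alpha$. Put $K=\nu^2$. By Eq. 2, the rectangles $X''\times Y_w$ in which $Y_w$ has density below $2^{-K}$ contribute in total at least $-(\nu+1)^D2^{D/2}2^{-K}\ge-4^{-D}$.

*The remaining rectangles.* Let $R=X''\times Y_w$ be one of them. For $S$ disjoint from $J$, put $\theta_S=\mathbb{E}[\chi_S(y_x)\mid R]$. The function $P_S(y)=\mathbb{E}_{x\in X''}[\chi_S(y_x)]$ is a polynomial of degree $|S|$ whose Fourier coefficients are the probabilities in Eq. 3. Hence $\|P_S\|_2\le b^{-|S|/4}$.

The hypercontractive inequality states that $\|P\|_K\le(K-1)^{d/2}\|P\|_2$ for polynomials of degree $d$ on the uniform cube and $K\ge2$ (O'Donnell, 2014, Theorem 9.21). Since $Y_w$ has density at least $2^{-K}$, Hölder's inequality gives

$$|\theta_S|=|\mathbb{E}_{y\in Y_w}P_S(y)|\le2\|P_S\|_K\le2(32\nu)^{-|S|}.$$

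Thus $\sum_{|S|=s}|\theta_S|\le2\cdot32^{-s}$ for every $s\ge1$.

Let $C(z)$ be the indicator of $z_J=w$. Expanding $C$ in characters gives

$$\Lambda(1_R)=\Pr[R]\,2^{|J|}\sum_{S\cap J=\emptyset}\theta_S\,\tilde{\mathbb{E}}[C\chi_S].$$

The term $S=\emptyset$ of the sum is $\tilde{\mathbb{E}}[C]\ge0$. For $1\le|S|\le D/2$, the functions $C(1\pm\chi_S)$ are nonnegative and depend on at most $D$ coordinates, so $|\tilde{\mathbb{E}}[C\chi_S]|\le\tilde{\mathbb{E}}[C]$. These terms together are outweighed by the first one.

For $|S|>D/2$ we use $|\tilde{\mathbb{E}}[C\chi_S]|\le1$, which holds because $C\chi_S$ is an average of signed characters. These terms total at most $32^{-D/2}$ in absolute value. Hence

$$\Lambda(1_R)\ge-\Pr[R]\,2^{D/2}32^{-D/2}=-\Pr[R]\,4^{-D}.$$

Summing over the disjoint rectangles $R$ proves the claim. □

### 6.3 The Lower Bound

**Theorem 2 (Linear Programs)** *Let $\delta=1/55$ and let $n$ be sufficiently large. For every pool of linear programs for the initial state of $\Pi_n$ with size at most $2^{n^\delta}$, there is a $y$ such that the value of the pool on $c_y$ is at most $2^{-n^\delta}$, whereas $h_{\max}(I;c_y)=h^*(I;c_y)=1$.*

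**Proof:** The graph of Lemma 3 has $\nu=\Theta(D^6)$, so the blocks of Lemma 4 use $\nu b=\Theta(D^{54})$ variables. Choose the largest even $D$ with $\nu b\le n/2$. Then $D=\Theta(n^{1/54})$. Leave every $v_i$ outside the blocks unmarked.

Suppose that the value of the pool exceeds $2^{-D}$ on every such $c_y$. By Eq. 1 and Lemmas 1, 3 and 4, its size is at least

$$\frac{2^D}{6(\nu+1)(|A|+3)}=2^{\Omega(n^{1/54})}.\tag{4}$$

For large $n$ this exceeds $2^{n^\delta}$, and also $2^{-D}\le2^{-n^\delta}$. □

The result does not depend on zero-cost actions, and it is not removed by rounding estimates up to integers.

**Corollary 2 (Search Effort)** *Let $\delta=1/55$ and let $n$ be sufficiently large. For each state of $\Pi_n$, fix an admissible linear program of size at most $2^{n^\delta}$. Then there are action costs in $\{1,4n+1\}$ under which $A^*$ guided by these programs expands at least $2^{n^\delta}$ states, while $A^*$ guided by $h_{\max}$ expands only the initial state before selecting a goal.*

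**Proof:** Use the parameters of Theorem 2. Choose $j=\lceil n^\delta\rceil$ of the $v_i$ outside the blocks. Let $\mathcal{S}$ be the set of the $2^j$ states in which all other variables are false. Making variables true never increases the goal distance, so the programs for $\mathcal{S}$ are also admissible for $I$. They form a pool whose size is below the bound in Eq. 4.

Under the costs $1+4nc_y$, the plan $\pi_x$ costs $\nu+1+4n\,e_H(y_x)$. Take $\theta=\nu+1+4n2^{-D}\le n$. The matrix of Lemma 1 is then $4nW$, so for some $y$ every program in the pool has value at most $n$.

Each state of $\mathcal{S}$ is reachable within $\mathcal{S}$ at cost at most $j$. Along this path, cost plus estimate never exceeds $2n$, which is less than $h^*(I)=4n+1$. So $A^*$ expands all of $\mathcal{S}$.

By Proposition 1, $h_{\max}$ is perfect. It gives the goal successor of $I$ an $f$-value of $4n+1$, and every other successor an $f$-value of $4n+2$. □

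## 7. Semidefinite Programs

Semidefinite programs are often much stronger than linear ones, and they might seem a natural way around Theorem 2. To rule this out at polynomial size, we show that $e_H-\varepsilon$ is not a sum of squares of low degree.

We need a way to extrapolate a polynomial to zero with small coefficients. Square nodes provide one, as in Špalek's (2008) dual polynomial for OR.

**Lemma 5** *For each $L\ge1$ there are $\lambda_1,\dots,\lambda_L\in[-2,2]$ such that $P(0)=\sum_j\lambda_jP(Kj^2)$ for all $K>0$ and all univariate polynomials $P$ of degree less than $L$.*

**Proof:** Lagrange interpolation gives $\lambda_j=\prod_{i\ne j}i^2/(i^2-j^2)$. Its absolute value is $2(L!)^2/((L-j)!(L+j)!)\le2$. □

We also use symmetrization (Minsky & Papert, 1969). The average of a polynomial on the Boolean cube over the points of weight $k$ is a polynomial in $k$ of no larger degree.

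**Lemma 6 (No Low-Degree Certificate)** *Let $d\ge1$ and $0<\varepsilon\le1$. Put $L=2d+1$, $K=\lceil2000L^{11}/\varepsilon^2\rceil$, $M=KL^2+1$, $T=2d+3$ and $H=H(M,T)$. Then $e_H-\varepsilon$ is not a sum of squares of polynomials of degree at most $d$ on $\{0,1\}^\nu$.*

**Proof:** Suppose that $e_H-\varepsilon=\|q\|^2$, where $q$ is a vector of polynomials of degree at most $d$. We first show that $q$ barely depends on which token of the last layer the root's trail merges into. We then use this to remove the last layer's tokens altogether.

A *route* consists of one main vertex from each of the layers $1,\dots,T-1$. To *lay* a route with *label* $a$ is to let each of its vertices point to the next, and its last vertex point to $a$.

For $a\in[L^2]$ and $U\subseteq[L^2]$, form a random placement as follows. Lay a uniformly random route with label $a$, let the root point to its start, and put tokens on the vertices of the last layer indexed by $U$. Leave everything else empty. Let $Q_a(U)$ be the resulting random vector $q(z)$. We regard it as an element of a Hilbert space whose inner product includes the expectation over the route.

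For fixed $a$, the vector $Q_a(U)$ is a polynomial of degree at most $d$ in the indicators of $U$. If $a\in U$, the placement is valid, and so

$$\|Q_a(U)\|^2=|U|-\varepsilon\le L^2.\tag{5}$$

**Step 1.** We show that

$$\|Q_a(U)-Q_{a'}(U)\|\le\Delta:=\sqrt{7L^3/K}\qquad\text{for all }a,a'\in U.\tag{6}$$

Fix $U$ and distinct $a,a'\in U$. For $0\le k<M$, lay $k+1$ uniformly random disjoint routes $R_0,\dots,R_k$, with independent uniform labels from $\{a,a'\}$. Let the root point to the start of $R_0$, and put tokens on $U$ in the last layer. Call this valid placement $z$, and let $z^i$ result from switching the label of $R_i$. Define

$$P_i(k)=\mathbb{E}\,\|q(z)-q(z^i)\|^2.$$

Then $P_0(0)=\|Q_a(U)-Q_{a'}(U)\|^2$. We use three properties.

(i) *$P_0$ is a polynomial in $k$ of degree at most $2d$.* We can generate $z$ by choosing $M$ disjoint labeled routes, and laying the first together with a uniform $k$-subset of the others. For fixed routes and labels, each coordinate of $z$ and $z^0$ is either constant or the indicator that one route is laid. Symmetrization gives the claim.

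(ii) *$P_i(k)=P_0(k)$ for all $i\le k$.* Let $w_i$ be the last vertex of $R_i$. For a main vertex $w$ of layer $T-1$, let $G_w(z)$ be the squared distance between the two values of $q$ obtained by making $w$ point to $a$ and to $a'$. This is a polynomial of degree at most $2d$, and

$$P_i(k)=\sum_w\mathbb{E}\big[1_{w_i=w}\,G_w(z)\big].$$

Consider a monomial of $G_w$. Since $T-2>2d$, there is a layer $l\in[T-2]$ whose selectors contain none of its variables. Exchange the parts of $R_0$ and $R_i$ after layer $l$, together with their labels. This preserves the distribution and exchanges $w_0$ with $w_i$. It changes $z$ only in the selectors of layer $l$, so the value of the monomial is unchanged. Each monomial therefore contributes equally to $P_0(k)$ and $P_i(k)$.

(iii) *$\sum_{i=0}^kP_i(k)\le4dL^2$.* For fixed routes, $q(z)$ is a polynomial of degree at most $d$ in the $k+1$ label bits, and its squared norm is at most $L^2$. By Parseval's identity, the sum conditioned on the routes is $4\sum_S|S|\,\|\hat q(S)\|^2\le4dL^2$.

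Properties (ii) and (iii) give $P_0(k)\le4dL^2/(k+1)$. By (i) and Lemma 5,

$$P_0(0)\le\sum_{j=1}^L\frac{8dL^2}{Kj^2}\le\frac{14dL^2}K\le\frac{7L^3}K.$$

This proves Eq. 6.

**Step 2.** For $B\subseteq[L^2]$, put $\omega(B)=\lambda_j/\binom{L^2}{j^2}$ if $|B|=j^2$ for some $j\in[L]$, and $\omega(B)=0$ otherwise. Then $\omega$ is supported on nonempty sets, and $\sum_B|\omega(B)|\le2L$. By Lemma 5 and symmetrization,

$$\sum_B\omega(B)f(B)=f(\emptyset)\tag{7}$$

for every scalar or vector polynomial $f$ of degree at most $2d$ in the indicators of $B$.

Consider the following sums over triples of nonempty sets $B_0,B_1,B_2$, where $a_i=\min B_i$:

$$\begin{aligned}
\Sigma&=\sum\omega(B_0)\omega(B_1)\omega(B_2)\,\big\langle Q_{a_0}(B_0\cup B_1),\,Q_{a_0}(B_0\cup B_2)\big\rangle,\\
\Sigma'&=\sum\omega(B_0)\omega(B_1)\omega(B_2)\,\big\langle Q_{a_1}(B_0\cup B_1),\,Q_{a_2}(B_0\cup B_2)\big\rangle.
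\end{aligned}$$

In $\Sigma$, fix $B_0$ and apply Eq. 7 to $B_1$ and to $B_2$. Then use Eq. 5 and apply Eq. 7 once more:

$$\Sigma=\sum_{B_0}\omega(B_0)\|Q_{a_0}(B_0)\|^2=\sum_{B_0}\omega(B_0)(|B_0|-\varepsilon)=-\varepsilon.$$

In $\Sigma'$, fix $B_1$ and $B_2$. The inner product has degree at most $2d$ in $B_0$, so Eq. 7 gives

$$\Sigma'=\Big\|\sum_{B_1}\omega(B_1)Q_{a_1}(B_1)\Big\|^2\ge0.$$

By Eqs. 5 and 6, corresponding inner products in the two sums differ by at most $2L\Delta$. Hence $\varepsilon\le\Sigma'-\Sigma\le(2L)^3\cdot2L\Delta$. Squaring gives $\varepsilon^2\le1792L^{11}/K$, which contradicts the choice of $K$. □

To pass from degree to size, we use the following consequence of Theorem 1.8 of Lee, Raghavendra, and Steurer (2015). Fix a nonnegative function $f$ on $\{0,1\}^\nu$ that is not a sum of squares of polynomials of degree at most $d$. Consider the matrix with entries $f(y_S)$, indexed by the $\nu$-element sets $S\subseteq[n]$ and by $y\in\{0,1\}^n$. Its psd rank is $\Omega((n/\log n)^{d/2})$, where the constant may depend on $f$.

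**Theorem 3 (Semidefinite Programs)** *Fix an integer $k\ge1$ and $0<\varepsilon\le1$, and let $n$ be sufficiently large. For every pool of semidefinite programs for the initial state of $\Pi_n$ with size at most $n^k$, there is a $y$ such that the value of the pool on $c_y$ is at most $\varepsilon$, whereas $h_{\max}(I;c_y)=h^*(I;c_y)=1$.*

**Proof:** Apply Lemma 6 with $d=2k+8$, and put $f=e_H-\varepsilon\ge0$. Fix an order on the non-root vertices of $H$. For a $\nu$-element set $S\subseteq[n]$, map these vertices, in order, to the variables indexed by $S$. By Eq. 1, the resulting plan costs $f(y_S)+\varepsilon$ under $c_y$.

If the value of the pool exceeded $\varepsilon$ on every $c_y$, Lemma 1 would bound the psd rank of $[f(y_S)]$ by $O(n^{k+3})$. For large $n$, this contradicts the lower bound $\Omega((n/\log n)^{k+4})$. □

The graph in Lemma 6 has size polynomial in $d$ and $1/\varepsilon$. Theorem 3 is quantitatively weaker than Theorem 2 in its size bound because of the passage from degree to psd rank.

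## 8. Summary

We asked whether abstraction, in the broad sense that includes implicit abstractions and optimal cost partitioning, can subsume critical-path reasoning. In the cost-oblivious models considered here it cannot, even for $h_{\max}$ and even on tasks where $h_{\max}$ is perfect. For abstractions that simulate each action in a bounded number of steps, new tractable fragments will not help unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. For linear programs of size up to $2^{n^{1/55}}$, the loss in accuracy is unconditionally at least a factor of $2^{n^{1/55}}$. Semidefinite programs of polynomial size lose more than any constant factor.

These results explain a feature of existing practice. LM-cut and the compilation of Helmert and Domshlak (2009) generate their landmarks and abstractions from the current costs. In the worst case, this step cannot be replaced by a compact linear or semidefinite program prepared in advance, or by selection from a polynomial-size pool of such programs.

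Two questions remain open. The first is whether the semidefinite bound can be made exponential. The second is whether some polynomial-time admissible heuristic outside our models dominates all additive $h_{\max}$ heuristics. Our results do not exclude such a heuristic.
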